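\documentclass[11pt]{article}
\usepackage[a4paper,scale=0.8]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,enumerate}

\newcommand{\vct}{\bm}
\newcommand{\K}{{\mathrm{K}}}
\newcommand{\N}{{\mathrm{N}}}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\trans}{{\mathrm{T}}}
\newcommand{\CutP}{\mathrm{CUT}^\square}
\newcommand*{\abs}[1]{\lvert#1\rvert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof that triangular elimination \\
  preserves facets of the cut polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Triangular elimination converts an inequality for the cut polytope of one
  graph into an inequality for another graph, in which some edges are
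  replaced by detours through new nodes.
  Avis, Imai and Ito gave sufficient conditions for this operation to
  preserve facets, and their proof constructs linearly independent cut
  vectors by means of a lifting lemma.
  We give a short, self-contained proof of their theorem.
  In $\pm1$ variables the slack of a triangle inequality is a product of two
  linear factors.
  The theorem follows by setting one factor or the other to zero and
  comparing coefficients.
  The same argument shows that, for non-triangle facets of the cut polytope
  of the complete graph, the new nodes may be joined arbitrarily to the
  other old nodes and to each other.
\end{abstract}

\section{Introduction}

\paragraph*{Cut polytope and lifting.}
The cut polytope $\CutP(G)$ is the convex hull of the incidence vectors of the
cuts of a graph $G$.
Its facets supply cutting planes for the MAX-CUT problem, and for
$G=\K_{1,r,s}$ they are the tight Bell inequalities for two parties with
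two-valued measurements.
Most known classes of facets belong to the complete graph~\cite{DL}, so it is
useful to have operations that carry facets from one graph to another.
Examples are the node splitting and edge subdivision of Barahona and
Mahjoub~\cite{BM} and the zero-lifting of De~Simone~\cite{DS}.
For the use of lifting in computations on general graphs, see Bonato,
J\"unger, Reinelt and Rinaldi~\cite{BJRR}.

\paragraph*{Earlier work on triangular elimination.}
Triangular elimination cancels the term $x_{uv}$ of an inequality by adding a
triangle inequality on $u$, $v$ and a new node.
Avis, Imai, Ito and Sasaki introduced it to generate Bell inequalities.
They proved facet preservation for the elimination of one
edge~\cite[Theorems~4.3 and~4.8]{AIIS04} and for the passage from $\K_n$ to
$\K_{1,r,s}$~\cite[Theorem~2.1]{AIIS05}.
The general result, for any graph and any number of edges, is the main theorem
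of Avis, Imai and Ito~\cite[Theorem~4]{AII}.

These three proofs, the only ones we know, all exhibit a large linearly
independent family of cut vectors on the new face.
In~\cite{AII} the inequality is first normalized by switching and moved to the
cut cone.
A lifting lemma, proved by reducing a block matrix, then splits the task into
one rank condition for each new node.
These conditions are verified by a projection lemma, a count of cut vectors,
and two more rank computations, one for each sign of the eliminated
coefficient.

\paragraph*{Our results.}
We prove the main theorem of~\cite{AII} in full
(Theorem~\ref{thm:main}) without any of these steps.
The only polyhedral fact we need is that a proper face of a full-dimensional
polytope is a facet exactly when its equation is unique up to scale.
The proof rests on one observation: a new node can be collapsed, with a
suitable sign, onto \emph{either} end of the edge it replaces, and both
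choices give back the original inequality.
Subtracting one collapsing from the other isolates the coefficients at that
node.

A small addition to the argument gives Theorem~\ref{thm:complete}, which
extends \cite[Theorem~5]{AII} to all triangular eliminations of $\K_n$.

The general techniques are not new.
Sign variables and collapsing are standard~\cite{DL}, and so is the indirect
method of proving facets by uniqueness of the equation~\cite{NW}, which was
applied to the cut polytope in~\cite{BM}.
Collapsing each new node onto one fixed end is used in~\cite{AIIS04,AII}.
For Bell polytopes, Yang and Qian~\cite[Section~2]{YQ} also study functions
vanishing on the zeros of a slack.
They compare tight points that differ in one answer, and they subtract a
multiple of the slack after restricting to a smaller scenario.
Our contribution is to combine such steps with the
factorization~\eqref{eq:slack} below, which leaves no rank to compute.

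\paragraph*{Organization of the paper.}
Section~\ref{sect:prelim} expresses the facet criterion in sign variables.
Section~\ref{sect:general} recalls triangular elimination and proves the main
theorem.
Section~\ref{sect:complete} treats the complete graph, and
Section~\ref{sect:conclusion} notes what is left open.

\section{Preliminaries} \label{sect:prelim}

Graphs are finite and simple, and $\N_G(v)$ is the set of neighbours of $v$
in $G=(V,E)$.
A sign vector $\vct{s}\in\{\pm1\}^V$ determines the \emph{cut vector}
$\vct{x}\in\RR^E$ with
\begin{equation}
  x_{uv}=\tfrac12(1-s_us_v), \label{eq:signs}
\end{equation}
and $\CutP(G)$ is the convex hull of these vectors.

Let $Q(G)$ be the space of real functions on $\{\pm1\}^V$ spanned by $1$ and
the monomials $s_us_v$ with $uv\in E$.
These functions are pairwise orthogonal, so coefficients with respect to them
are unique.
We say that an edge $uv$ \emph{occurs} in a function if the coefficient of
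$s_us_v$ is nonzero.
Thus \eqref{eq:signs} identifies the affine functions on $\RR^E$ with $Q(G)$.
In particular, no nonzero affine function vanishes on all cut vectors, and
$\CutP(G)$ has dimension $\abs{E}$.

The \emph{slack} of an inequality $\vct{a}^\trans\vct{x}\le a_0$ is
$f=a_0-\vct{a}^\trans\vct{x}$, regarded as a member of $Q(G)$.
An edge $e$ occurs in $f$ exactly when $a_e\ne0$, and the inequality is valid
exactly when $f\ge0$.
The usual facet criterion takes the following form.

\begin{lemma} \label{lemma:criterion}
  A valid inequality with nonzero slack $f$ is facet inducing for $\CutP(G)$
  if and only if every $g\in Q(G)$ that vanishes on the zeros of $f$ is a
  scalar multiple of $f$.
\end{lemma}

\begin{proof}
  Such functions $g$ are the affine functions vanishing on the induced face.
  If that face has dimension $d$, they form a space of dimension $\abs{E}-d$.
  This space contains $f$, so it is spanned by $f$ exactly when
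  $d=\abs{E}-1$.
\end{proof}

Below, ``multiple'' always means scalar multiple.

\section{Triangular elimination for general graphs} \label{sect:general}

\subsection{Definition and validity}

The four \emph{triangular forms} $\Delta$ on nodes $u,v,w$ are listed on the
left below; the inequalities $\Delta\le0$ and their positive multiples are the
\emph{triangle inequalities}.
The right column follows from \eqref{eq:signs} and $s_w^2=1$.
\[
  \begin{array}{l@{\qquad}l}
    \Delta & -2\Delta \\ \hline
    x_{uv}-x_{uw}-x_{vw}   & (s_w-s_u)(s_w-s_v) \\
    x_{uw}-x_{uv}-x_{vw}   & (s_w+s_u)(s_w-s_v) \\
    x_{vw}-x_{uv}-x_{uw}   & (s_w-s_u)(s_w+s_v) \\
    x_{uv}+x_{uw}+x_{vw}-2 & (s_w+s_u)(s_w+s_v)
  \end{array}
\]

\begin{definition}[Triangular elimination~\cite{AII}] \label{def:trielim}
  Let $F=\{u_1v_1,\dots,u_tv_t\}$ be a set of $t$ edges of $G=(V,E)$.
  A \emph{triangular elimination} of $G$ is a graph $G'=(V',E')$ obtained by
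  deleting $F$ and adding new nodes $w_1,\dots,w_t$, together with any edges
  incident to them, provided that each $w_i$ is joined to $u_i$ and $v_i$.
  An inequality $(\vct{a}')^\trans\vct{x}\le a'_0$ with
  $\vct{a}'\in\RR^{E'}$ is a \emph{triangular elimination} of an inequality
  $\vct{a}^\trans\vct{x}\le a_0$ with $\vct{a}\in\RR^E$ if
  \[
    (\vct{a}')^\trans\vct{x}-a'_0
    =\vct{a}^\trans\vct{x}-a_0+\sum_{i=1}^t\abs{a_{u_iv_i}}\,\Delta_i,
  \]
  where each $\Delta_i$ is a triangular form on $u_i,v_i,w_i$.
\end{definition}

\begin{remark}
  In~\cite{AII} the condition on the old edges is written
  $E'\cap E=E\setminus F$.
  It is implicit there that no new edge joins two nodes of $V$, since the
  proof recovers $G$ by contracting the edges $v_iw_i$.
  The theorem needs this convention.
  Otherwise one could subdivide the edge $12$ of the cycle $1234$ by $w$ and
  also add the chord $13$.
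  The facet $x_{12}-x_{23}-x_{34}-x_{14}\le0$ would then become a sum of two
  cycle inequalities, on $1w23$ and on $134$.
\end{remark}

Keep $\vct{s}$ for the signs of the nodes in $V$, and write $z_i$ for the sign
of $w_i$.
By the table, the slacks $f\in Q(G)$ and $f'\in Q(G')$ of the two inequalities
satisfy
\begin{equation}
  f'(\vct{s},\vct{z})
  =f(\vct{s})+\frac12\sum_{i=1}^t\abs{a_{u_iv_i}}\,(z_i-p_i)(z_i-q_i),
  \qquad p_i=\pm s_{u_i},\quad q_i=\pm s_{v_i},
  \label{eq:slack}
\end{equation}
where the signs in $p_i$ and $q_i$ are fixed by $\Delta_i$.
Each product $(z_i-p_i)(z_i-q_i)$ takes only the values $0$ and $4$, so
triangular elimination preserves validity.

By a \emph{collapsing} we mean a substitution that replaces each $z_i$ by
either $p_i$ or $q_i$, chosen separately for each $i$.
By \eqref{eq:slack}, \emph{every collapsing turns $f'$ into $f$}.

\subsection{Preservation of facets}

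\begin{theorem}[{Avis, Imai and Ito~\cite[Theorem~4]{AII}}] \label{thm:main}
  In the setting of Definition~\ref{def:trielim}, suppose that
  \begin{enumerate}[(i)]
  \item
    $\vct{a}^\trans\vct{x}\le a_0$ is facet inducing for $\CutP(G)$;
  \item
    $\N_{G'}(w_i)\setminus\{u_i,v_i\}\subseteq\N_G(u_i)\cap\N_G(v_i)$ for
    every $i$;
  \item
    for every $i$, some edge $e$ with $a_e\ne0$ lies outside
    $D_i=\{u_il,\,v_il\mid l\in\N_{G'}(w_i)\}$.
  \end{enumerate}
  Then $(\vct{a}')^\trans\vct{x}\le a'_0$ is facet inducing for $\CutP(G')$.
\end{theorem}

\begin{proof}
  By \eqref{eq:slack}, $f'$ is nonnegative and nonzero.
  Let $g\in Q(G')$ vanish on the zeros of $f'$.
  By Lemma~\ref{lemma:criterion}, it suffices to show that $g$ is a multiple
  of $f'$.
  By (ii), all neighbours of $w_i$ lie in $V$, so
  \begin{equation}
    g=h(\vct{s})+\sum_{i=1}^t z_iL_i(\vct{s}), \label{eq:g}
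  \end{equation}
  where $h\in Q(G)$, no edge of $F$ occurs in $h$, and $L_i$ is a linear form
  in the $s_l$ with $l\in\N_{G'}(w_i)$.
  Again by (ii), $p_iL_i$ and $q_iL_i$ lie in $Q(G)$.
  A collapsing turns $f'$ into $f$, so it turns $g$ into a member of $Q(G)$
  that vanishes on the zeros of $f$.
  By (i), therefore, \emph{every collapsing turns $g$ into a multiple of $f$}.

  After subtracting a multiple of $f'$ from $g$, we may assume that the
  collapsing with $z_i=p_i$ for all $i$ turns $g$ into zero:
  \begin{equation}
    h+\sum_{i=1}^t p_iL_i=0. \label{eq:zero}
  \end{equation}
  Changing $p_i$ to $q_i$ for a single $i$ now shows that $(q_i-p_i)L_i$ is a
  multiple of $f$.
  Only edges of $D_i$ occur in this product, so (iii) gives
  \begin{equation}
    (q_i-p_i)L_i=0. \label{eq:difference}
  \end{equation}
  For $l\ne u_i,v_i$, the coefficient of $s_{u_i}s_l$ in
  \eqref{eq:difference} shows that $s_l$ is absent from $L_i$.
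  Hence $L_i=\lambda_ip_i+\mu_iq_i$ for some scalars $\lambda_i,\mu_i$, and
  the constant term in \eqref{eq:difference} shows that $\mu_i=\lambda_i$.
  Equation~\eqref{eq:zero} becomes
  \[
    h+\sum_{i=1}^t\lambda_i(1+p_iq_i)=0.
  \]
  The edge $u_iv_i$ occurs neither in $h$ nor in any summand other than the
  $i$th.
  So every $\lambda_i$ is zero, then $h=0$, and thus $g=0$.
\end{proof}

The proof is the same whether $a_{u_iv_i}$ is positive, negative or zero.
It also allows the edges $u_il$ and $v_il$ required by (ii) to belong to $F$,
a situation in which eliminating the edges one at a time can destroy (ii).

\begin{example} \label{example:chsh}
  Eliminating the edge $12$ from the facet $x_{12}-x_{13}-x_{23}\le0$ of
  $\CutP(\K_3)$ gives the CHSH inequality $x_{1w}-x_{2w}-x_{13}-x_{23}\le0$.
  If $w$ is joined only to $1$ and $2$, this is a facet by
  Theorem~\ref{thm:main}.
  If $w$ is also joined to $3$, then (iii) fails.
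  Here $p=-s_1$, $q=s_2$ and $f=\frac12(q-p)(s_1-s_3)$, so the step leading to
  \eqref{eq:difference} is no longer available.
  Indeed the new inequality is then the sum of $x_{1w}-x_{13}-x_{3w}\le0$ and
  $x_{3w}-x_{2w}-x_{23}\le0$.
\end{example}

\section{Triangular elimination from $\K_n$} \label{sect:complete}

Condition~(ii) forbids edges between new nodes, but such edges are needed to
reach complete multipartite graphs.
Theorem~5 of~\cite{AII} allows some of them when $G=\K_n$, by repeated
elimination followed by projection.
It assumes that $F$ is the edge set of a disjoint union of cliques and that
the new nodes belonging to any one clique are pairwise nonadjacent.
The argument above gives the result directly and without these assumptions.

\begin{theorem} \label{thm:complete}
  Let $n\ge3$, and let $G'$ be any triangular elimination of $\K_n$.
  If $\vct{a}^\trans\vct{x}\le a_0$ is facet inducing for $\CutP(\K_n)$ and is
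  not a triangle inequality, then each of its triangular eliminations is facet
  inducing for $\CutP(G')$.
\end{theorem}

The next lemma takes the place of condition~(iii).
It is a counterpart of \cite[Proposition~6]{AII}.

\begin{lemma} \label{lemma:factor}
  Let $f$ be the slack of an inequality as in Theorem~\ref{thm:complete}.
  Let $p=\pm s_u$ and $q=\pm s_v$ with $u\ne v$, and let $L$ be a linear form
  in $\vct{s}$.
  If $(q-p)L$ is a multiple of $f$, then it is zero.
\end{lemma}

\begin{proof}
  Otherwise we may scale $L$ so that $f=(q-p)L$.
  We claim that there is $r=\pm s_l$ with $l\ne u,v$ such that $f>0$ whenever
  $r=q\ne p$.
  If $L$ involves only $s_u$ and $s_v$, then $f$ is a positive multiple of
  $1-pq$, and any $r$ will do.
  If not, choose $r$ to have a coefficient $\gamma>0$ in $L$.
  At a point with $r=q\ne p$, reversing $s_l$ lowers $f$ by $4\gamma$, so
  $f\ge4\gamma$ there.
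  This proves the claim.

  It follows that $(p-q)(p-r)$, which is the slack of a triangle inequality,
  vanishes on the zeros of $f$.
  By Lemma~\ref{lemma:criterion} it is a multiple of $f$, contrary to the
  hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
  Let $g\in Q(G')$ vanish on the zeros of $f'$.
  It has the form \eqref{eq:g}, apart from additional terms $b_{ij}z_iz_j$
  with $i<j$.
  Every collapsing maps $Q(G')$ into $Q(\K_n)$, and so, as before, turns $g$
  into a multiple of $f$.

  Fix $i<j$ and put $z_k=p_k$ for $k\ne i,j$.
  The alternating sum over the four choices for $z_i$ and $z_j$ shows that
  $b_{ij}(q_i-p_i)(q_j-p_j)$ is a multiple of $f$.
  By Lemma~\ref{lemma:factor} it is zero.
  Since the edges $u_iv_i$ and $u_jv_j$ are distinct, some $\vct{s}$ has both
  $p_i\ne q_i$ and $p_j\ne q_j$.
  Hence $b_{ij}=0$.

  Thus $g$ has the form \eqref{eq:g}, and the second paragraph of the proof of
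  Theorem~\ref{thm:main} applies, with Lemma~\ref{lemma:factor} in place of
  (iii) to obtain \eqref{eq:difference}.
\end{proof}

\section{Concluding remarks} \label{sect:conclusion}

Avis, Imai and Ito~\cite[Section~5]{AII} ask for which pairs $G,G'$ triangular
elimination preserves non-triangle facets.
Theorem~\ref{thm:complete} answers this when $G$ is complete: every $G'$
allowed by Definition~\ref{def:trielim} has the property.
Example~\ref{example:chsh} shows that triangle inequalities must be excluded
from that statement.
We do not settle the question for general $G$, where a collapsing need not map
$Q(G')$ into $Q(G)$ once condition~(ii) is dropped.

\end{document}
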